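# Hidden Variables in Locally Constant Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model is locally constant if the rows of its precision matrix change little, off the diagonal, along the edges of a known local graph. We ask whether this property passes to the marginal distributions and to the covariance matrix, with bounds that are free of the dimension. For standardized, well-conditioned models on graphs of bounded degree we give a complete answer. Local constancy in the $\ell_q$ norm is always inherited for $q=2$ and never for $q>2$. For $q<2$ it is inherited exactly when the local graph satisfies a Sobolev inequality. In particular, $\ell_1$ local constancy is inherited on every connected graph. The worst case is the chain, where a level $\epsilon$ can become $K^{\Theta(\epsilon)}$, with $K$ the eigenvalue bound. On lattices of dimension two or more it can only become $\Theta(\epsilon^2)$. We determine the corresponding rates for every $q$ and every lattice dimension.

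## 1. Introduction

Local constancy was introduced by Honorio et al. [10] to express that spatially close variables depend on the remaining variables in similar ways. Ganguly and Polonik [7] call a model $(\epsilon,G,\ell_q)$-locally constant if $\|D\oslash\Omega\|_q<\epsilon$. Here $\Omega$ is the precision matrix, $D$ is the difference matrix of a local graph $G$, and the product $\oslash$ discards every difference that involves a diagonal entry. Their neighborhood-fused lasso uses $q=1$, and they note that other norms may suit other problems.

This definition refers to conditional dependence given *all* other variables. In spatial data the list of variables is rarely complete, since sensors fail and images are cropped or masked. It is therefore natural to ask:

> If a model is locally constant, is the observed part of it locally constant as well? Is its covariance matrix?

For sparsity the answer is no, because hiding one variable joins all of its neighbors. For local constancy the answer depends on the norm and on the geometry. On the chain, the property is inherited for $q=1$ and for $q=2$, but for no exponent in between. On the $d$-dimensional lattice the good exponents form the set
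$$\Big[1,\frac{2d}{d+1}\Big]\cup\{2\}.$$

The mechanism is an interaction between spatial scales. A direct link between one site and a large region is expensive in the fusion penalty. A sequence of links through regions of increasing size can be cheap. Hiding the intermediate regions turns the cheap sequence into the expensive link.

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 states the results and the lemmas behind them, and Section 5 discusses what remains open. All proofs are in the appendix. From [7] we use only definitions.

## 2. A Review of Related Work

The papers [7, 10] treat estimation when all variables are observed, by node-wise regression in the style of Meinshausen and Bühlmann [15] and by penalized likelihood, respectively. Chandrasekaran, Parrilo and Willsky [4] handle a small number of hidden variables through a low-rank correction of the precision matrix. Here the hidden set is arbitrary and may contain most of the nodes.

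The persistence of matrix structure under inversion is a classical subject. Demko, Moss and Smith [6] and Jaffard [11] showed that decay away from the diagonal passes to the inverse. Statistical results of this kind include those of Krampe and Subba Rao [12] on nonstationary time series and of Cui, Liu and Tong [5] on marginals of models with local interactions. They assume that distant variables interact weakly. Local constancy allows strong dependence between distant regions, so these results do not apply.

Nikolski [16] initiated the systematic study of norm-controlled inversion. Gröchenig and Klotz [8] proved that for every differential norm the inverse obeys a bound of the form $\exp(C\log^2 x)$, where $x$ is the product of the norm of the element and the operator norm of its inverse. The loss that we find on the chain exceeds every bound of this form.

Our main analytic tool concerns matrices with a mixed-norm bound of Hille–Tamarkin type [9]. It is closest in spirit to the exponential resolvent estimates of Carleman [3]; see also [2]. Its proof uses positive definiteness and finite sections instead of determinants. Two auxiliary steps use known techniques: the truncation method for Sobolev inequalities [1, 14], and the localization of an orthonormal system used for higher-order Cheeger inequalities [13]. We are not aware of earlier results on the inheritance of local constancy.

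## 3. Local Constancy with Hidden Variables

Let the local graph $G$ have node set $\Gamma$, with $|\Gamma|=p$ and no isolated nodes. The matrix $D$ has one row $e_i-e_j$ for each edge $\{i,j\}$. For matrices, $\|\cdot\|_q$ is the entrywise norm and $\|\cdot\|_{\rm op}$ is the spectral norm. Throughout,
$$1\le q<\infty,\qquad \frac1q+\frac1{q'}=1,\qquad s=\frac1q-\frac12 .$$

For a symmetric matrix $M$, let $r_{ij}(M)$ be the vector with entries $M_{ik}-M_{jk}$ for $k\ne i,j$, and with zeros at $i$ and $j$. The measure of local constancy in [7] is
$$R_q(M):=\|D\oslash M\|_q=\Big(\sum_{\{i,j\}\in E(G)}\|r_{ij}(M)\|_q^q\Big)^{1/q}.$$

Let $X\sim N(0,\Sigma)$ have precision matrix $\Omega=(\omega_{ij})$ and partial correlation matrix $\Pi$. If $O\subseteq\Gamma$ is observed and $H=\Gamma\setminus O$ is hidden, then $X_O$ has precision matrix
$$\Omega^O=(\Sigma_{OO})^{-1}=\Omega_{OO}-\Omega_{OH}\Omega_{HH}^{-1}\Omega_{HO}.\tag{3.1}$$
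We compute $R_q(\Omega^O)$ on the subgraph induced by $O$.

We use three assumptions.

- **[H1] Standardization:** all variances equal one, as in assumption [A2] of [7]. Hence $\omega_{kk}\ge1$.
- **[H2] Conditioning:** the eigenvalues of $\Sigma$ lie in $[1/K,K]$, where $K\ge3$.
- **[H3] Local constancy:** $R_q(\Omega)\le\epsilon$, where $\epsilon>0$.

**Definition 3.1.** With suprema over all models satisfying [H1]–[H3], put
$$F_q^{\rm mar}(G,K,\epsilon)=\sup\max_{O}R_q(\Omega^O),\qquad F_q^{\rm cov}(G,K,\epsilon)=\sup R_q(\Sigma).$$
A family of graphs *inherits $\ell_q$ local constancy* if these quantities are bounded over the family for each $K$ and $\epsilon$.

Every bound below, upper or lower, holds for each of the two quantities. We write $F_q$ for either one.

For $q<2$, let the Sobolev constant $S_q(G)$ be the least $S$ such that
$$\|f\|_{q'}\le S\big(\|Df\|_q+p^{-s}\|f\|_2\big)\qquad\text{for all } f\in\mathbb R^\Gamma.\tag{3.2}$$
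Constant vectors show that $S_q(G)\ge1$.

## 4. Theoretical Properties

### 4.1. General local graphs

**Theorem 4.1.**

(a) If $q<2$ and $S_q(G)\le S$, then
$$F_q\le\epsilon\,K^{C(1+\epsilon^q)},\qquad C=C(q,S).$$
The same bound holds for $R_q(\Pi)$.

(b) If $q<2$, the degrees are at most $\Delta$, and $S_q(G)\ge72\Delta$, then $F_q\ge c\,S_q(G)^s$ with $c=c(q,\Delta,\epsilon)>0$.

(c) For every $q$ and $G$ we have $F_q\le6K^5p^{|s|}\epsilon$. In particular, $F_2\le 6K^5\epsilon$.

(d) If $q>2$ and the degrees are at most $\Delta$, then for large $p$,
$$F_q\asymp p^{\min\{1/q,\;1/2-1/q\}},$$
with constants depending on $q,\Delta,K,\epsilon$.

Thus a family of arbitrarily large graphs of bounded degree inherits $\ell_q$ local constancy **if and only if** either $q=2$, or $q<2$ and $\sup_G S_q(G)<\infty$. When inheritance fails, it fails for every $\epsilon>0$.

For the norm used by the neighborhood-fused lasso, connectivity is enough.

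**Corollary 4.2.** There is an absolute constant $C$ with the following property. Let $G$ be any connected graph and let [H1]–[H3] hold with $q=1$. Then for every $O$,
$$\max\{R_1(\Omega^O),\,R_1(\Sigma),\,R_1(\Pi)\}\le\epsilon\,K^{C(1+\epsilon)}.$$
Moreover, the coefficient vector of the population regression of any one variable on any set of other variables has $\ell_1$ norm at most $K^{C(1+\epsilon)}$.

For bounded $K$ and $\epsilon$, the $\ell_1$-boundedness assumption [A5] of [7], which comes from [15], is therefore automatic on connected local graphs.

### 4.2. Chains and lattices

Let $G_m$ be the nearest-neighbor graph on $\{1,\dots,m\}^d$, so that $p=m^d$. Put $\tau=d(1/q-1/2)$ and $\bar F_q=\sup_mF_q(G_m,K,\epsilon)$.

**Theorem 4.3.** Let $q\le2$. In (i)–(iii) and (v), let $\epsilon\ge\epsilon_0$.

(i) If $\tau\ge1$, then $c\,\epsilon^2\le\bar F_q\le C\epsilon^2$.

(ii) If $1/2<\tau<1$, then
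$$(\log\epsilon)^{-C}\,\epsilon^{1+\tau/(2\tau-1)}\le\bar F_q\le C\epsilon^{1+\tau/(2\tau-1)}.$$

(iii) If $\tau=1/2$, that is $q=2d/(d+1)$, then
$$K^{c\epsilon^q}\le\bar F_q\le K^{C\epsilon^q}.$$

(iv) If $0<\tau<1/2$, then for every $\epsilon>0$ and all large $m$,
$$(\log p)^{-C}p^{1/q-1/2}\le F_q(G_m,K,\epsilon)\le Cp^{1/q-1/2}.$$

(v) If $\tau=0$, then $c\,\epsilon\le\bar F_q\le C\epsilon$.

The positive constants $c,C,\epsilon_0$ depend on $d,q,K$, and in (iv) also on $\epsilon$. In (iii) they depend only on $d$.

For $q=1$ the chain falls under (iii). So the first bound of Corollary 4.2 is sharp in both $K$ and $\epsilon$, up to the constant in the exponent, and [H2] cannot be dropped. All lattices with $d\ge2$ fall under (i) when $q=1$. In case (iv), the loss is within logarithms of the bound in Theorem 4.1(c), which uses no geometry at all.

### 4.3. Controlling the inverse

Let $L_q(\Omega)$ be the least $L$ such that
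$$\|x\|_q+\|\Omega x\|_q\le L\,\|(\Omega x)_H\|_q$$
for every $H\subseteq\Gamma$ and every $x$ supported on $H$. The first lemma reduces all upper bounds to this quantity.

**Lemma 4.4.** Assume [H1], [H2] and $q\le2$. Let $M$ be $\Omega^O$, $\Sigma$ or $\Pi$, and let $i\ne j$ be any two of its indices. Then
$$\|r_{ij}(M)\|_q\le3K^3L_q(\Omega)\,\|r_{ij}(\Omega)\|_q .$$

Write $\Omega^\circ$ for $\Omega$ with its diagonal set to zero. Symmetry allows the excluded diagonal to be filled in at constant cost.

**Lemma 4.5.** Under [H2] and [H3] there is a symmetric matrix $A$ that equals $\Omega$ off the diagonal and satisfies $\|DA\|_q\le3\epsilon$ and $\|A\|_{\rm op}\le2K$.

The next lemma is the main step. It converts invertibility on $\ell_2$ into invertibility on $\ell_q$.

**Lemma 4.6.** Assume [H1], [H2] and $q<2$. Suppose that for all $x$ and $k$,
$$|(\Omega^\circ x)_k|\le(a_k+b_k)\big(\|x\|_q+B\|x\|_2\big),$$
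where $a_k,b_k,B\ge0$, $\|a\|_q\le\alpha$, $\|b\|_2\le\beta p^{-s}$ and $\alpha,\beta\ge1$. Then
$$L_q(\Omega)\le(1+B)\,\beta^3K^{C\alpha^q},\qquad C=C(q).$$

The second term in (3.2) is handled by a quantitative compactness statement.

**Lemma 4.7.** Let $q<2$, $S_q(G)\le S$ and $M=\lceil4(2S)^{1/s}\rceil$. There is an orthogonal projection $P$ of rank at most $M$ such that
$$\|f-Pf\|_2\le6^{M+1}p^s\|Df\|_q\qquad\text{for all }f.$$

### 4.4. Ladders of hidden regions

The lower bounds come from models in which consecutive regions interact and all regions but the first and last are hidden.

**Lemma 4.8.** Let $u_0,\dots,u_J$, with $J\ge2$, be $\ell_2$-unit vectors with disjoint supports. Suppose that each node in the support of $u_0$ has a local neighbor outside all the supports. Let $t_1,\dots,t_J\in(0,1/8]$. Let $1\le w\le\sqrt{K/2}$ satisfy $w\|u_j\|_\infty\le1$ for $0<j<J$. Put
$$c_j=\max\{\|Du_{j-1}\|_q\|u_j\|_q,\ \|Du_j\|_q\|u_{j-1}\|_q\}.$$
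If
$$\frac{18}{w}\Big(\sum_{j=1}^J t_j^qc_j^q\Big)^{1/q}+9(1-w^{-2})\Big(\sum_{j=1}^{J-1}\|Du_j\|_q^q\|u_j\|_q^q\Big)^{1/q}\le\epsilon,\tag{4.1}$$
then
$$F_q\ge\tfrac13\,t_1\cdots t_J\,\|u_0\|_q\|u_J\|_q .$$

We take $w=1$ everywhere except in Theorem 4.3(iii). For $w=1$ the condition on $\|u_j\|_\infty$ is automatic and the second term of (4.1) vanishes.

## 5. Discussion and Future Works

The $\ell_1$ form of local constancy was chosen in [7] for its convexity and for the sparsity it induces. Corollary 4.2 gives a further reason for this choice: it survives the loss of an arbitrary set of variables, at a price independent of the dimension. An intermediate norm such as $\ell_{3/2}$ has no such guarantee on the chain or on the square lattice.

On a chain with missing sites one may prefer to join consecutive observed nodes. For $q=1$ this changes our upper bound only by a factor of three. Indeed, Lemma 4.4 applies to any pair $i,j$, and $\|r_{ij}(\Omega)\|_1$ is at most the sum of the $\ell_1$ norms of the rows of $DA$ between $i$ and $j$.

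Several questions remain. We have not determined the logarithmic factors in Theorem 4.3(ii) and (iv). Our lower bounds for general graphs need bounded degree. Finally, the results concern population parameters, and it would be useful to know how the exponential loss on the chain affects the risk of fused estimators applied to incomplete data.

## Appendix. Proofs of Theoretical Results

Under [H2], every principal submatrix of $\Omega$ has its eigenvalues in $[1/K,K]$. Also $\|\Omega^\circ\|_{\rm op}\le K$, since $\Omega^\circ$ is a difference of two positive definite matrices of norm at most $K$. For $q\le2$, a vector with at most $n$ nonzero entries satisfies $\|x\|_2\le\|x\|_q\le n^s\|x\|_2$.

**Proof of Lemma 4.4.** Write $r=r_{ij}(\Omega)$ and $L=L_q(\Omega)\ge1$.

*Marginals.* Let $x$ be supported on $H=\Gamma\setminus O$ and solve $(\Omega x)_H=r_H$. By (3.1), $r_{ij}(\Omega^O)$ agrees with $r-\Omega x$ on $O\setminus\{i,j\}$. Its norm is thus at most $(1+L)\|r\|_q$.

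*Covariance.* Put $z=e_i-e_j$ and $z'=e_i+e_j$. Then $\Omega z=r+cz+\delta z'$, where $c=z^T\Omega z/2\ge1/K$ and $\delta=(\omega_{ii}-\omega_{jj})/2$. Hence
$$z=\Sigma r+c\,\Sigma z+\delta\,\Sigma z'.$$
By [H1], $z'$ is orthogonal to both $z$ and $\Sigma z$. Taking the inner product with $z'$ gives
$$|\delta|=\frac{|z'^T\Sigma r|}{z'^T\Sigma z'}\le K^2\|r\|_q .$$
Outside $\{i,j\}$, the vector $r_{ij}(\Sigma)$ agrees with $\Sigma z$, and hence with $-\Sigma(r+\delta z')/c$. Taking $H=\Gamma$ in the definition of $L$ bounds its norm by $KL(1+2K^2)\|r\|_q$.

*Partial correlations.* We have $\pi_{ik}=-\omega_{ik}/\sqrt{\omega_{ii}\omega_{kk}}$, and the diagonal entries of $\Omega$ are at least one. So $|\pi_{ik}-\pi_{jk}|\le|r_k|+|\delta||\omega_{jk}|$ for $k\neq i,j$. Taking $H=\{j\}$ gives $\|\Omega e_j\|_q\le KL$. Thus $\|r_{ij}(\Pi)\|_q\le(1+K^3L)\|r\|_q$. ∎

**Proof of Lemma 4.5.** Let $A_{kk}$ be the average of $\omega_{kl}$ over the $d_k$ local neighbors $l$ of $k$. Then $\|A\|_{\rm op}\le\|\Omega^\circ\|_{\rm op}+\max_k|A_{kk}|\le2K$, and
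$$\|DA\|_q^q=R_q(\Omega)^q+\sum_k\sum_{l\sim k}|A_{kk}-\omega_{kl}|^q .$$
Nodes with $d_k=1$ contribute nothing to the sum. For distinct neighbors $l,l'$ of $k$, symmetry gives
$$|\omega_{kl}-\omega_{kl'}|\le|\omega_{kl}-\omega_{l'l}|+|\omega_{kl'}-\omega_{ll'}|.$$
The two differences on the right are entries of $r_{kl'}(\Omega)$ and $r_{kl}(\Omega)$. By Jensen's inequality,
$$\sum_{l\sim k}|A_{kk}-\omega_{kl}|^q\le\frac1{d_k}\sum_{l\ne l'}|\omega_{kl}-\omega_{kl'}|^q\le\frac{2^q}{d_k}\sum_{l\sim k}\|r_{kl}(\Omega)\|_q^q .$$
Summing over the nodes with $d_k\ge2$ gives $\|DA\|_q^q\le(1+2^q)\epsilon^q\le(3\epsilon)^q$. ∎

**Proof of Lemma 4.6.** Let $x$ be supported on $H$, and suppose that $y=(\Omega x)_H$ has $\|y\|_q\le1$. Put $g=a+b$, so that $\|g\|_q\le\alpha+\beta$. Label $H=\{1,\dots,h\}$ so that $g_1\ge\dots\ge g_h$.

*Step 1: finite sections.* For $0\le n\le h$, let $x^n$ be the unique vector supported on $H$ with
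$$(\Omega x^n)_k=y_k\quad(k\le n),\qquad x^n_k=y_k/\omega_{kk}\quad(n<k\le h).$$
Thus $x^h=x$. For $n<n'$, the difference $x^{n'}-x^n$ is supported on $[1,n']$. Its image under $\Omega$ vanishes on $[1,n]$ and equals $-\Omega^\circ x^n$ on $(n,n']$. Therefore
$$\|x^{n'}-x^n\|_2\le K\,\|(\Omega^\circ x^n)_{(n,n']}\|_2.\tag{A.1}$$
Since $\|x^0\|_2\le1$, the case $n=0$ shows that every $x^n$ has $\|x^n\|_2\le2K^2$. Define
$$Z_n=\|x^n\|_q+2BK^2+1 .$$
Then $|(\Omega^\circ x^n)_k|\le g_kZ_n$ for all $k$.

*Step 2: a recursion.* Let $n\le l\le n'$ satisfy $\|g_{(l,n']}\|_q\le1/2$. By (A.1), the part of $x^{n'}$ on $[1,l]$ has $\ell_q$ norm at most
$$\|x^n\|_q+Kl^s\|g_{(n,n']}\|_2Z_n .$$
As $\omega_{kk}\ge1$, we have $|x_k^{n'}|\le|y_k|+g_kZ_{n'}$ for $l<k\le n'$, and $|x_k^{n'}|\le|y_k|$ for $k>n'$. So the remaining part has norm at most $1+Z_{n'}/2$. Adding the two parts and absorbing $Z_{n'}/2$ gives
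$$Z_{n'}\le\big(4+2Kl^s\|g_{(n,n']}\|_2\big)Z_n.\tag{A.2}$$

*Step 3: choice of the sections.* Let $n_*=\min\{h,\lfloor p\beta^{-1/s}\rfloor\}$. Then $\|g_{[1,n_*]}\|_q\le\alpha+n_*^s\|b\|_2\le2\alpha$.

Start from $n_0=0$. While $n_j<n_*$, put $l_j=\min\{2n_j+1,n_*\}$, and let $n_{j+1}$ be the largest $n'\in[l_j,n_*]$ with $\|g_{(l_j,n']}\|_q\le1/2$. Suppose this stops at $n_J=n_*$.

For all steps but the last, the intervals $(l_j,n_{j+1}+1]$ are disjoint subsets of $[1,n_*]$, and $g$ has $\ell_q$ norm above $1/2$ on each. Hence
$$J\le1+(4\alpha)^q .$$

Put $\gamma_j=l_j^s\|g_{(n_j,n_*]}\|_2$. The numbers $n_j+1$ with $j<J$ lie in distinct dyadic intervals $[2^i,2^{i+1})$, because each is at least twice the previous one. We now use the monotonicity of $g$, the inequality $q/2\le1$ and the identity $sq+q/2=1$. With $\nu$ restricted to $2^\nu\le n_*$, they give
$$\sum_{j<J}\gamma_j^q\le C\sum_{i\ge0}2^{isq}\sum_{\nu\ge i}2^{\nu q/2}g_{2^\nu}^q\le C\sum_\nu2^\nu g_{2^\nu}^q\le C\alpha^q .$$
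Since $4+2K\gamma\le8Ke^{\gamma^q}$ for $\gamma\geq0$, iterating (A.2) yields
$$Z_{n_*}\le(8K)^Je^{C\alpha^q}Z_0\le(1+B)K^{C\alpha^q}.$$

*Step 4: the last section.* If $n_*<h$, monotonicity gives
$$p^s\|g_{(n_*,h]}\|_2\le p^s(n_*+1)^{-s}\|g\|_q\le\beta(\alpha+\beta).$$
Applying (A.2) with $n=n_*$ and $l=n'=h$, we obtain $Z_h\le(1+B)\beta^2K^{C\alpha^q}$. Finally, $\|x\|_q\le Z_h$ and $\|\Omega x\|_q\le(K+\alpha+\beta)Z_h$. ∎

**Proof of Lemma 4.7.** If $p\le M$, take $P=I$. Otherwise put $N(f)=p^s\|Df\|_q$ and $W_0=\{0\}$. For $j=1,\dots,M$, let $g_j$ minimize $N$ among the vectors at Euclidean distance one from $W_{j-1}$. Set $\nu_j=N(g_j)$ and $W_j=\operatorname{span}(g_1,\dots,g_j)$. By homogeneity,
$$\nu_i\operatorname{dist}(f,W_{i-1})\le N(f)\qquad\text{for all }f.\tag{A.3}$$
It suffices to prove $\nu_M\ge6^{-M-1}$, since we may then project onto $W_{M-1}$.

Let $f_1,\dots,f_M$ be the Gram–Schmidt orthonormalization of the $g_j$. For $i<j$, (A.3) gives $\nu_i\le\nu_j$ and $\nu_i|\langle g_j,f_i\rangle|\le\nu_j$. Since $f_j=g_j-\sum_{i<j}\langle g_j,f_i\rangle f_i$, induction shows that $N(f_j)\le2^{j-1}\nu_j$.

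Put $\Phi(k)=(f_1(k),\dots,f_M(k))$ and $\sigma=\sqrt{M/p}$. For a unit vector $\xi\in\mathbb R^M$, define
$$h_\xi(k)=\big(2\langle\Phi(k),\xi\rangle-\|\Phi(k)\|_2-\sigma/2\big)_+ .$$
This is a 3-Lipschitz function of $\Phi(k)$, so $N(h_\xi)\le3\cdot2^M\nu_M$.

On the support of $h_\xi$ we have $\langle\Phi(k),\xi\rangle>\sigma/2$, while $\sum_k\langle\Phi(k),\xi\rangle^2=1$. So the support has at most $4p/M$ nodes. Hölder's inequality and (3.2) give
$$\|h_\xi\|_2\le(4p/M)^s\|h_\xi\|_{q'}\le\tfrac12\big(N(h_\xi)+\|h_\xi\|_2\big).$$
Hence $\|h_\xi\|_2\le3\cdot2^M\nu_M$.

The nodes with $\|\Phi(k)\|_2\ge3\sigma/4$ contribute at least $7M/16$ to $\sum_k\|\Phi(k)\|_2^2=M$. At such a node, if $\xi$ is within $1/4$ of the direction of $\Phi(k)$, then
$$h_\xi(k)\ge\big(\tfrac{15}{16}-\tfrac23\big)\|\Phi(k)\|_2\ge\tfrac14\|\Phi(k)\|_2 .$$
The unit sphere has a $1/4$-net with at most $9^M$ points, and $M\ge16$. So some $\xi$ satisfies $\|h_\xi\|_2\ge3^{-M}/2$. This gives $\nu_M\ge6^{-M-1}$. ∎

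**Proof of Lemma 4.8.** Let $T$ be the symmetric matrix indexed by $0,\dots,J$ with $T_{j-1,j}=T_{j,j-1}=t_j$ and all other entries zero. Then $\|T\|_{\rm op}\le1/4$. Define
$$W=\operatorname{diag}(1,w,\dots,w,1),\qquad Y=W(I-T)^{-1}W,\qquad \Sigma_0=I+U(Y-I)U^T,$$
where $U$ has columns $u_0,\dots,u_J$. The eigenvalues of $\Sigma_0$ lie in $[4/5,4w^2/3]$. The Neumann series has nonnegative entries, so
$$Y_{0J}\ge t_1\cdots t_J,\qquad 1\le Y_{jj}\le\tfrac43W_{jj}^2 .$$

On the support of $u_j$, the diagonal of $\Sigma_0$ equals $1+(Y_{jj}-1)u_j(k)^2\in[1,7/3]$. Let $Q=\operatorname{diag}(\Sigma_0)^{1/2}$ and $\Sigma=Q^{-1}\Sigma_0Q^{-1}$. This matrix has unit diagonal and eigenvalues in $[12/35,2K/3]$, so [H1] and [H2] hold. Its inverse is
$$\Omega=Q^2+QU\big(W^{-1}(I-T)W^{-1}-I\big)U^TQ .$$

The vector $Qu_j$ arises from $u_j$ by the map $x\mapsto x\sqrt{1+(Y_{jj}-1)x^2}$. This map fixes zero and is 3-Lipschitz for $|x|\le\|u_j\|_\infty$. So passing from $u_j$ to $Qu_j$ multiplies $\|u_j\|_q$ and $\|Du_j\|_q$ by at most three.

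Split the middle factor in the formula for $\Omega$ into its three diagonals. Within each diagonal, the resulting rank-one terms occupy disjoint sets of columns. The off-diagonal coefficients are at most $t_j/w$ in modulus. The diagonal ones are $w^{-2}-1$ for $0<j<J$ and zero otherwise. Hence $R_q(\Omega)$ is at most the left side of (4.1), and [H3] holds.

Now hide the supports of $u_1,\dots,u_{J-1}$. Let $Y'$ be the submatrix of $Y$ on $\{0,J\}$, so that $0<\det Y'\le16/9$. For $i\in\operatorname{supp}u_0$ and $k\in\operatorname{supp}u_J$,
$$\Sigma_{ik}=\frac{Y_{0J}\,u_0(i)u_J(k)}{Q_{ii}Q_{kk}},\qquad \Omega^O_{ik}=-\frac{Y_{0J}}{\det Y'}\,Q_{ii}Q_{kk}\,u_0(i)u_J(k).$$
Both have modulus at least $Y_{0J}|u_0(i)u_J(k)|/3$. Each such $i$ has a local neighbor $i'$ outside all the supports, whose row vanishes off the diagonal in both matrices. Summing over the edges $\{i,i'\}$ and over $k$ proves the lemma. ∎

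**Proof of Theorem 4.1.**

*(a)* Take $A$ and $P$ from Lemmas 4.5 and 4.7, and let $A_k$ be the $k$th column of $A$. Hölder's inequality gives $|(\Omega^\circ x)_k|\le\|A_k\|_{q'}\|x\|_q$. By (3.2),
$$\|A_k\|_{q'}\le S(1+6^{M+1})\|DA_k\|_q+Sp^{-s}\|PA_k\|_2=:a_k+b_k .$$
We have $\|a\|_q\le C\epsilon$ and $\sum_k\|PA_k\|_2^2\le4K^2M$. Lemma 4.6 with $B=0$, $\alpha=C(1+\epsilon)$ and $\beta=2SK\sqrt M$ gives
$$L_q(\Omega)\le K^{C(1+\epsilon^q)}.\tag{A.4}$$
Lemma 4.4 completes the proof of (a).

*(b)* Put $\eta=9/S_q(G)\le1/(8\Delta)$. We claim that there is $g:\Gamma\to[0,1]$ with $v:=\#\{g=1\}\ge1$ and
$$|\operatorname{supp}g|\le\min\{C_qv,\ \eta p\},\qquad\|Dg\|_q\le\eta v^{1/q'}.\tag{A.5}$$

For $q=1$, let $g$ be the indicator of a smallest component. Every $f$ satisfies $\|f\|_\infty\le\|Df\|_1+v^{-1/2}\|f\|_2$. So $S_1(G)\le\sqrt{p/v}$, which gives (A.5).

For $q>1$, suppose that no such $g$ exists with $C_q=4^{q'}$. Take any $f$, scaled so that $\|f\|_2^2=\eta p$. For $j\ge0$ put
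$$v_j=\#\{|f|>2^j\}\le\eta p,\qquad g_j=\min\{1,(2^{-j}|f|-1)_+\},\qquad\lambda_j=2^jv_j^{1/q'}.$$
If $v_{j+1}\le4^{-q'}v_j$, then $\lambda_{j+1}\le\lambda_j/2$. Otherwise $g_j$ meets the support condition in (A.5) and so violates the other one, which gives $\lambda_{j+1}\le2^{j+1}\|Dg_j\|_q/\eta$.

Since $\sum_j2^{jq}\|Dg_j\|_q^q\le\|Df\|_q^q$, we get $\|\lambda\|_q\le2p^{1/q'}+4\|Df\|_q/\eta$. Therefore
$$\|f\|_{q'}\le p^{1/q'}+2\|\lambda\|_q\le5\eta^{-1/2}p^{-s}\|f\|_2+8\eta^{-1}\|Df\|_q .$$
This says that $S_q(G)\le8/\eta$, a contradiction. The claim follows.

At most $p/4$ nodes lie within distance one of $\operatorname{supp}g$. So there is an edge $\{i,i'\}$ outside this support. Let $u_0=e_i$, and let $u_1$ and $u_2$ be the $\ell_2$-normalizations of
$$(2g-1)_+\qquad\text{and}\qquad(1-2g)_+-e_i-e_{i'} .$$
The last vector equals one on at least $p/2$ nodes, since $p\ge1/\eta\ge8$. By (A.5),
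$$\|u_1\|_q\le Cv^s,\quad\|Du_1\|_q\le2\eta v^{-s},\quad\|u_2\|_q\asymp p^s,\quad\|Du_2\|_q\le Cv^{1/q'}p^{-1/2}\le Cv^{-s}.$$
Apply Lemma 4.8 with $t_1=tv^{-s}$ and $t_2=t/(1+\eta(p/v)^s)$. Condition (4.1) holds for a small $t=t(q,\Delta,\epsilon)$. We obtain
$$F_q\ge\frac{c}{(v/p)^s+\eta}\ge\frac c2\,\eta^{-s}.$$

*(c)* By [H2], $L_2(\Omega)\le2K^2$. Apply Lemma 4.4 with exponent two to each edge, and compare the $\ell_2$ and $\ell_q$ norms on $\mathbb R^p$.

*(d)* If $M$ is $\Sigma$ or $\Omega^O$, then $\|r_{ij}(M)\|_q\le\|M(e_i-e_j)\|_2\le\sqrt2K$. So $F_q\le\sqrt2K(\Delta p)^{1/q}$. Together with (c), this is the upper bound.

The following construction works for all $q\ge2$. Let $h$ be a power of two with $p/(16\Delta)<h\le p/(8\Delta)$, and let $n\le h$. A maximal matching has at least $p/(4\Delta)$ edges. We can therefore choose edges $\{i_\nu,i'_\nu\}$ and nodes $k_\nu$ for $\nu\le n$, and a set $H$ of $h$ nodes, all disjoint. Let $v_1,\dots,v_n$ be orthonormal vectors on $H$ with entries $\pm h^{-1/2}$, taken from a Hadamard matrix. For $t\le1/8$ put
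$$\Omega_0=I-t\sum_{\nu=1}^n\Big[(e_{i_\nu}+e_{k_\nu})v_\nu^T+v_\nu(e_{i_\nu}+e_{k_\nu})^T\Big].$$
This is an orthogonal sum of an identity and $n$ copies of the matrix $I-T$ from the proof of Lemma 4.8, with $J=2$. The variances lie in $[1,4/3]$, and the standardized model satisfies [H2].

Its precision matrix has $4nh$ nonzero off-diagonal entries, each of order $th^{-1/2}$. So $R_q(\Omega)\le Ctn^{1/q}p^s$. Now hide $H$. As in Lemma 4.8, the entries $(i_\nu,k_\nu)$ of $\Sigma$ and $\Omega^O$ have modulus at least $t^2/3$, while the entries $(i'_\nu,k_\nu)$ vanish. Thus
$$Ctn^{1/q}p^s\le\epsilon\quad\Longrightarrow\quad F_q\ge t^2n^{1/q}/3.\tag{A.6}$$
For $q>2$, take $n=\lfloor\min\{h,p^{q|s|}\}\rfloor$ and a small constant $t$. ∎

**Proof of Corollary 4.2.** On a connected graph,
$$\|f\|_\infty\le\|Df\|_1+\min_k|f_k|\le\|Df\|_1+p^{-1/2}\|f\|_2 .$$
So $S_1(G)=1$, and Theorem 4.1(a) gives the first claim.

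The regression of $X_i$ on $X_{O\setminus\{i\}}$ has coefficients $-\Omega^O_{ki}/\Omega^O_{ii}$, where $\Omega^O_{ii}\ge1$. Put $L=L_1(\Omega)$. By (3.1), the $i$th column of $\Omega^O$ has $\ell_1$ norm at most $(1+L)\|\Omega e_i\|_1\le2KL^2$. Now use (A.4). ∎

**Proof of Theorem 4.3, upper bounds.** Cases (iv) and (v) follow from Theorem 4.1(c). Case (iii) with $d=1$ follows from Corollary 4.2.

In the remaining cases $q<2\le d$. We use the Poincaré–Sobolev inequality
$$\|f-\bar f\mathbf 1\|_r\le C\|Df\|_q,\qquad\frac1r=\frac1q-\frac1d,\tag{A.7}$$
where $\bar f$ is the mean of $f$ and $C=C(d,q)$ does not depend on $m$. It follows from the classical inequality on a cube [14] by multilinear interpolation.

If $\tau=1/2$, then $r=q'$. Since $\|\bar f\mathbf 1\|_{q'}\le p^{-s}\|f\|_2$, the constants $S_q(G_m)$ are bounded. Theorem 4.1(a) then gives (iii).

Let $\tau>1/2$, and take $A$ from Lemma 4.5. Let $\mu=A\mathbf 1/p$ be its vector of column means, and let $\bar\mu$ be the mean of $\mu$. Then $|\bar\mu|\le2K/p$ and $\|D\mu\|_q\le p^{-1/q}\|DA\|_q$. By (A.7),
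$$p^{1/r}\|\mu-\bar\mu\mathbf 1\|_q\le p^{1/q}\|\mu-\bar\mu\mathbf 1\|_r\le C\epsilon .$$
Put $\rho_k=\|A_k-\bar\mu\mathbf 1\|_r$. Using (A.7) again, $\rho_k\le C\|DA_k\|_q+p^{1/r}|\mu_k-\bar\mu|$. So $\|\rho\|_q\le C\epsilon$, and with $r'$ conjugate to $r$,
$$|(\Omega^\circ x)_k|\le\rho_k\|x\|_{r'}+2Kp^{-1/q}\|x\|_q .$$

Here $1/r'=1/2+s(1/\tau-1)$. Put $\vartheta=(1/\tau-1)_+<1$ and $B=\epsilon^{1/(1-\vartheta)}$. Interpolation gives
$$\epsilon\|x\|_{r'}\le\|x\|_q^\vartheta\,(B\|x\|_2)^{1-\vartheta}\le\|x\|_q+B\|x\|_2 .$$
Lemma 4.6 applies with $a=\rho/\epsilon$, $b_k=2Kp^{-1/q}$, $\alpha=C$ and $\beta=2K$. With Lemma 4.4, it yields $F_q\le K^C\epsilon(1+B)$. Finally, $B=\epsilon$ in case (i) and $B=\epsilon^{\tau/(2\tau-1)}$ in case (ii). ∎

**Proof of Theorem 4.3, lower bounds.** We apply Lemma 4.8 to two kinds of vectors. A normalized indicator $\psi_n$ of $n$ nodes satisfies $\|\psi_n\|_q=n^s$ and $\|D\psi_n\|_q\le Cn^s$. For real $\ell\ge1$, the normalized tent $\phi_\ell(k)\propto(\ell-\|k-k_0\|_\infty)_+$ satisfies
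$$\|\phi_\ell\|_q\asymp\ell^\tau,\qquad\|D\phi_\ell\|_q\le C\ell^{\tau-1},\qquad\|\phi_\ell\|_\infty\le C\ell^{-d/2}.$$
For consecutive tents with $\ell_{j-1}\le\ell_j$, this gives $c_j\le C\ell_{j-1}^{\tau-1}\ell_j^\tau$.

In (i)–(iii), $m$ is arbitrarily large, so the supports can be placed as the lemma requires. All the $t_j$ are equal to a single value $t$.

*(i)* Let $J=2$. Take $u_0$ and $u_2$ of type $\psi_n$ with $n=\lceil\epsilon^{1/s}\rceil$, and let $u_1$ be a single node. Then $c_1,c_2\le C\epsilon$. A small constant $t$ gives $\bar F_q\ge c\epsilon^2$.

*(ii)* Put $\vartheta=1/\tau-1$, $J=2+\lceil\log\log\epsilon/\log(1/\vartheta)\rceil$ and $\epsilon_1=\epsilon/J$. Take $u_0=\psi_n$ with $n=\lceil\epsilon_1^{1/s}\rceil$. For $j\ge1$ take $u_j=\phi_{\ell_j}$, where
$$\ell_j=\epsilon_1^{(1-\vartheta^{j-1})/(2\tau-1)}.$$
Then $\ell_1=1$ and $\ell_{j-1}^{\tau-1}\ell_j^\tau=\epsilon_1$ for $j\ge2$. So every $c_j$ is at most $C\epsilon_1$, and (4.1) holds for a small constant $t$. Also $\ell_J\ge c\,\epsilon_1^{1/(2\tau-1)}$. Hence
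$$\bar F_q\ge c\,t^J(\epsilon/J)^{1+\tau/(2\tau-1)},$$
which gives the claim because $J=O(\log\log\epsilon)$.

*(iii)* Take $t=1/8$, $w=\sqrt{K/2}$, and $u_j=\phi_{\ell_j}$ with $\ell_j=(C_0K)^j$ for $0\le j\le J$. Choose $C_0=C_0(d)\ge64$ so large that $w\|u_j\|_\infty\le1$ for $j\ge1$.

Since $\tau=1/2$, we have $c_j\le C\sqrt K$ and $\|Du_j\|_q\|u_j\|_q\le C$. So the left side of (4.1) is at most $C_1J^{1/q}$, with $C_1=C_1(d)$. For $J=\lfloor(\epsilon/C_1)^q\rfloor$ we obtain
$$\bar F_q\ge c\,8^{-J}(C_0K)^{J/2}\ge cK^{J/2}.$$

*(iv)* Fix $\gamma$ with $1<\gamma<(1-\tau)/\tau$. Let $u_0$ be a single node. For $1\le j\le J$ take $u_j=\phi_{\ell_j}$, where
$$\ell_j=(m/4)^{\gamma^{j-J}},$$
and choose $J$ so that $2\le\ell_1<2^\gamma$. Then $J=O(\log\log m)$. The supports have total width $m/2+o(m)$, so they fit side by side.

We have $c_1\le C$ and $c_{j+1}\le C\ell_j^{\gamma\tau+\tau-1}$. The exponent is negative and $\ell_j\ge2^{\gamma^{j-1}}$, so $\sum_jc_j\le C$ uniformly in $m$. Thus (4.1) holds for a small $t$ independent of $m$, and
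$$F_q\ge c\,t^Jm^\tau\ge(\log p)^{-C}p^s .$$

*(v)* Use (A.6) with $n=\lceil\epsilon^2\rceil$, a small constant $t$, and $m$ large. ∎
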